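# Momentum Provably Accelerates Adam: Matching Upper and Lower Bounds on Its Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. [1] proved that Adam finds an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ iterations when the objective is $L$-smooth and the noise has variance at most $\sigma^2$. They left open whether the dependence on the dimension $d$ can be removed, and whether momentum helps. We answer both questions for the original Adam algorithm. Let $\lambda\le\sigma$ be its stabilizer, $\kappa=\sigma/\lambda$, and $\Delta$ the initial gap. For $d\ge8$ and small $\varepsilon$, the iteration complexity of optimally tuned Adam is, up to absolute constants,

$$\min\{d,\ \sqrt{d\kappa},\ \kappa^{3/2}\}\cdot\frac{\Delta L\sigma^2}{\varepsilon^4}.$$

Without momentum the leading factor is $\min\{d,\kappa^2\}$. Hence the dimension dependence is inherent, and momentum reduces the complexity by a factor as large as $d^{1/4}$. The separation holds on a single problem, even if the momentum-free method is tuned after seeing that problem. The upper bound rests on an energy inequality. The lower bound uses a noise-driven ratchet that makes Adam climb its objective.

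## 1 Introduction

On a smooth nonconvex objective with bounded noise variance, SGD finds an $\varepsilon$-stationary point in $O(\Delta L\sigma^2\varepsilon^{-4})$ iterations [2]. No first-order method has a better dimension-free guarantee [3]. In particular, adding momentum to SGD cannot improve this guarantee.

Adam [4] combines momentum with a coordinate-wise adaptive learning rate. Wang et al. [1] showed that it attains the order $\varepsilon^{-4}$ under the same two assumptions. They also named two shortcomings of their bound. It grows with the dimension, and it is best when momentum is switched off. Either feature could belong to the algorithm or only to the analysis. This leads to our question:

*What is the iteration complexity of Adam as a function of all problem parameters, and is momentum needed to attain it?*

We determine this complexity up to absolute constants. Our contributions are as follows.

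- We prove that Adam with suitably long momentum needs at most $O(\min\{\sqrt{d\kappa},\kappa^{3/2}\})$ times the SGD bound (Theorem 1). Neither the gradient nor the noise is assumed bounded.
- We prove that shorter momentum, including none, costs a factor $\Omega(\min\{d,\kappa^2\})$. We also prove that longer momentum cannot improve on Theorem 1 (Theorem 2).
- Together these give the exact order of the complexity, with and without momentum (Theorem 3). When $d\gg\kappa\gg1$, they also determine the order of the optimal $1-\beta_1$.

To our knowledge, this is the first proof that momentum improves the worst-case complexity of Adam under smoothness and bounded variance alone.

**Organization of this paper.** Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 gives the upper bounds, Section 5 the matching lower bounds, and Section 6 the limitations. Complete proofs are in the appendices.

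## 2 Preliminary

We study Adam as defined in [4], with bias correction and a stabilizer $\lambda>0$. Write

$$\alpha=1-\beta_1,\qquad \delta=1-\beta_2,\qquad \alpha_t=\frac{\alpha}{1-\beta_1^t},\qquad \delta_t=\frac{\delta}{1-\beta_2^t}.$$

Below, $m_t$ and $\nu_t$ are the bias-corrected moments, and vector operations act coordinate-wise.

> **Algorithm 1 (Adam).** Set $m_0=\nu_0=0$. For $t=1,\dots,T$:
>
> 1. Query a stochastic gradient $g_t$ at $w_t$.
> 2. Set $m_t=(1-\alpha_t)m_{t-1}+\alpha_tg_t$ and $\nu_t=(1-\delta_t)\nu_{t-1}+\delta_tg_t^2$.
> 3. Set $w_{t+1}=w_t-\eta\, m_t/(\sqrt{\nu_t}+\lambda)$.
>
> Output a uniformly random one of $w_1,\dots,w_T$.

The hyperparameters $\theta=(\eta,\beta_1,\beta_2)$ are *admissible* if $\eta>0$ and $0\le\beta_1\le\sqrt{\beta_2}<1$. RMSProp is the case $\beta_1=0$.

The variant in [1] drops the bias correction and starts from $\nu_0>0$. As $\beta_2\to1$ it stops adapting and becomes SGD with momentum. We therefore use the original algorithm to study optimal tuning.

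**Notations.** Norms are Euclidean. We write $G_t=\nabla f(w_t)$ and $\xi_t=g_t-G_t$, and $\mathbb E_t$ is the expectation given $g_1,\dots,g_{t-1}$. The symbols $\lesssim$, $\asymp$ and $O$ hide absolute constants. We assume $\lambda\le\sigma$ and put

$$\kappa=\frac\sigma\lambda,\qquad r=\min\{\sqrt d,\kappa\},\qquad N=\frac{\Delta L}{\varepsilon^2},\qquad T_{\rm SGD}=\frac{\Delta L\sigma^2}{\varepsilon^4}.$$

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to[0,\infty)$ has an $L$-Lipschitz gradient, and $f(w_1)\le\Delta$.

**Assumption 2 (Oracle).** We have $g_t=O_f(w_t,z_t)$ with i.i.d. seeds $z_t$. For every $w$, $\mathbb E\,O_f(w,z)=\nabla f(w)$ and $\mathbb E\|O_f(w,z)-\nabla f(w)\|^2\le\sigma^2$.

**Iteration complexity.** An *instance* is a triple $(f,O_f,w_1)$ satisfying both assumptions. The *error* of $(\theta,T)$ on it is $\frac1T\sum_{t\le T}\mathbb E\|G_t\|$. Let $\mathcal R(\theta,T)$ be the supremum of the error over all instances.

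**Definition 1.** $\mathcal C_\varepsilon(\mathrm{Adam})$ is the least $T$ such that $\mathcal R(\theta,T)\le\varepsilon$ for some admissible $\theta$. Requiring $\beta_1=0$ defines $\mathcal C_\varepsilon(\mathrm{RMSProp})$.

Thus $\theta$ may depend on $(d,\Delta,L,\sigma,\lambda,\varepsilon)$. The definition in [1] also lets $\theta$ depend on the instance. Theorem 2(c) shows that the benefit of momentum holds under that definition too.

## 3 Related works: existing bounds do not separate Adam from RMSProp

**Upper bounds that depend on the dimension.** Défossez et al. [5] assume bounded gradients, and Wang et al. [1] remove that assumption. Both bounds worsen as $\beta_1$ grows. Li, Dong and Lin [6] obtain an $\ell_1$ rate of order $\sqrt d/T^{1/4}$, which has the same order for RMSProp and for its momentum extension.

**Upper bounds that depend on the stabilizer.** Zaheer et al. [7], Guo et al. [8] and Li, Rakhlin and Jadbabaie [9] pay a polynomial in $1/\lambda$ instead. The last two take $1-\beta_1$ of order $\varepsilon^2$, as we do. These works assume bounded gradients or light-tailed noise, and they give no lower bound showing that momentum is needed.

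**Lower bounds.** The bound of [3] applies to all algorithms, so it cannot detect costs specific to Adam. Drori and Shamir [10] prove bounds specific to SGD. For Adam, Kim [11] studies the cost of short second-moment memory, and Kim and Fan [12] study a shared stabilizer under heavy tails. The rates in [13] treat $d$, $\lambda$ and $\beta_1$ as constants, with $\beta_2=1-1/T$.

**Benefits of momentum.** Cutkosky and Mehta [14] show that momentum removes the need for large batches in normalized SGD, where it repairs the bias caused by normalization. Our mechanism is different. On the instances that defeat RMSProp, the adaptive learning rate is constant in time and causes no such bias.

## 4 Convergence analysis of Adam with long momentum

**Theorem 1.** Let $\rho\in\{\kappa,\sqrt d\}$ and set

$$1-\beta_1=\frac{\varepsilon^2}{\rho\sigma^2},\qquad \eta=\frac{(1-\beta_1)\sqrt{\sigma\lambda}}{L},\qquad T=\big\lceil\rho\sqrt\kappa\;T_{\rm SGD}\big\rceil .$$

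Then $\mathcal R(\theta,T)\lesssim\varepsilon$ in each of the following cases.

1. $\rho=\kappa$, $\beta_2=\beta_1$, $\varepsilon\le\sigma/4$ and $\varepsilon^2\ln(\sigma^2/\varepsilon^2)\le\Delta L$.
2. $\rho=\sqrt d$, $\beta_2=1-T^{-3/4}$, and $\varepsilon$ is small enough in terms of $(d,\Delta,L,\sigma,\lambda)$.

For comparison we record the bound without momentum. Its proof follows the standard route of [5, 15].

**Proposition 1.** Let $\beta_1=0$, $\eta=\varepsilon^2/(L\sigma r^2)$, $T=\lceil r^2T_{\rm SGD}\rceil$ and $\beta_2=1-T^{-3/4}$. Then $\mathcal R(\theta,T)\lesssim\varepsilon$ for all sufficiently small $\varepsilon$.

### 4.1 Discussion on Theorem 1

**Dependence on $d$.** In case 1, neither the bound nor the range of $\varepsilon$ involves $d$. Case 2 is stronger when $d<\kappa^2$.

**Dependence on $\beta_2$.** Case 1 uses $\beta_1=\beta_2$, a choice that performs well in language model experiments [16]. With $\sigma_1=1$, the value that corresponds to Assumption 2, the condition of [1] excludes this choice.

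### 4.2 Proof sketch of Theorem 1

Let $D_t=\eta/(\sqrt{\nu_t}+\lambda)$, viewed as a diagonal matrix, and let $P_t=\langle m_t,D_tm_t\rangle$.

**Challenge I: Reduce the cost of noise.** In the descent lemma for RMSProp, noise can raise $f$ by about $L\eta^2r^2$ per step. Analyses that reduce Adam to RMSProp inherit this cost.

**Solution to Challenge I.** We track the energy $f+P_t/(2\alpha_t)$, of the type used by Barakat and Bianchi [17]. We show that noise adds only about $\alpha\eta r\sigma$ per step to it, while a fixed fraction of $P_t$ is dissipated. The cost of noise is now proportional to $1-\beta_1$ and does not involve $L$.

**Challenge II: Pass from $P_t$ to the gradient.** The entries of $D_t$ range from about $\eta/\sigma$ to $\eta/\lambda$, so each change of norm can lose a factor $\kappa$.

**Solution to Challenge II.** We use each end of this range once. The momentum satisfies $\|m_t\|^2\lesssim\sigma P_t/\eta$ in an averaged sense. The step satisfies $\|D_tm_t\|^2\le\eta P_t/\lambda$, which controls how far $m_t$ lags behind $G_t$. Balancing the two gives the geometric mean $\sqrt{\sigma\lambda}$ in the learning rate.

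## 5 Gap-closing lower bounds on the iteration complexity of Adam

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $d\ge8$ and

$$\varepsilon^2\le c\min\{\sigma\lambda,\ \Delta L/r\}.\tag{1}$$

**(a)** If $\theta$ is admissible and $\mathcal R(\theta,T)\le\varepsilon$, then $(1-\beta_1)T\ge c\sqrt\kappa\,N$.

**(b)** If $1-\beta_1\ge C\varepsilon^2/(r\sigma^2)$ and $\mathcal R(\theta,T)\le\varepsilon$, then $T\ge c\,r^2T_{\rm SGD}$.

**(c)** There is one instance on which the error exceeds $\varepsilon$ for all $T<c\,r^2T_{\rm SGD}$, all $\eta>0$, all $\beta_2\in[0,1)$, and all $\beta_1\ge0$ with $1-\beta_1\ge Cr^3\varepsilon^2/\sigma^2$.

**Theorem 3.** For $d\ge8$, $\lambda\le\sigma$ and all sufficiently small $\varepsilon$,

$$\mathcal C_\varepsilon(\mathrm{Adam})\asymp\min\{d,\sqrt{d\kappa},\kappa^{3/2}\}\,T_{\rm SGD},\qquad \mathcal C_\varepsilon(\mathrm{RMSProp})\asymp\min\{d,\kappa^2\}\,T_{\rm SGD}.$$

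*Proof.* The two factors equal $\min\{r^2,r\sqrt\kappa\}$ and $r^2$. For the upper bounds, apply Theorem 1 and Proposition 1 with $\varepsilon$ divided by a constant.

For the lower bounds, suppose $\mathcal R(\theta,T)\le\varepsilon$. If $1-\beta_1\ge C\varepsilon^2/(r\sigma^2)$, which includes RMSProp, use Theorem 2(b). Otherwise Theorem 2(a) gives $T\gtrsim r\sqrt\kappa\,T_{\rm SGD}$. ∎

**The three regimes.** In units of $T_{\rm SGD}$, Theorem 3 reads as follows.

| Dimension | RMSProp | Adam | Gain from momentum |
|---|---|---|---|
| $d\le\kappa$ | $d$ | $d$ | $1$ |
| $\kappa\le d\le\kappa^2$ | $d$ | $\sqrt{d\kappa}$ | $\sqrt{d/\kappa}$ |
| $d\ge\kappa^2$ | $\kappa^2$ | $\kappa^{3/2}$ | $\sqrt\kappa$ |

At $d=\kappa^2$ the gain is $d^{1/4}$. Adam matches the SGD bound up to a constant only when $\min\{d,\kappa\}$ is bounded.

**The optimal momentum.** Suppose $r/\sqrt\kappa$ is large. By parts (a) and (b), every tuning within a constant factor of the optimum has $1-\beta_1$ of order $\varepsilon^2/(r\sigma^2)$. In particular, no fixed $\beta_1<1$ improves on RMSProp as $\varepsilon\to0$.

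**Tuning in hindsight.** For small $\varepsilon$, RMSProp needs order $r^2T_{\rm SGD}$ iterations on the instance of part (c), however it is tuned. On the same instance, Adam with the generic tuning of Theorem 1 needs $O(r\sqrt\kappa\,T_{\rm SGD})$.

**Idea of the constructions.** Noise spread over many coordinates gives a direction with a large effective learning rate. Noise concentrated on two coordinates gives a direction with a small one.

For (b) and (c), we put a tilted periodic function along the fast direction and let the noise level depend on the position. The iterate lingers where the local slope opposes the tilt, so it drifts uphill. This is the Büttiker–Landauer ratchet of statistical physics [18, 19]. The height gained pays for an endless descent along the slow direction, where the gradient stays large. Long momentum starves the ratchet of energy.

For (a), a noiseless coordinate slides down a gentle slope and makes the gradient in the slow direction oscillate. Long momentum averages this gradient away, so the objective decreases very slowly.

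## 6 Limitations

**Scope of the tuning.** We treat $\lambda$ as given, and the hyperparameters are constant in time. Raising $\lambda$ to $\sigma$ removes the overhead, but it also suppresses the adaptivity. The instance for Theorem 2(a) depends on $\theta$. Thus, when long momentum is tuned in hindsight, we prove only the upper bound.

**Scope of the model.** Theorem 3 concerns small $\varepsilon$, a uniformly sampled iterate and the Euclidean worst case. The hard instances use noise that depends on the position. Our results explain a benefit of momentum within Adam. They do not explain the empirical advantage of Adam over SGD.

## A Auxiliary lemmas

We have $1/\alpha_t=\sum_{j<t}\beta_1^j$. Hence $\alpha_t$ is nonincreasing and

$$\max\{\alpha,1/t\}\le\alpha_t\le\alpha+1/t .$$

Moreover, $m_t=\sum_{s\le t}\alpha_t\beta_1^{t-s}g_s$ is a convex combination. The same facts hold for $\delta_t$ and $\nu_t$. If $\beta_1\le\beta_2$, then $\delta_t\le\alpha_t$.

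Besides $D_t$ and $P_t$, define

$$u_t=D_tm_t,\qquad Z_t=\frac{\|D_tg_t\|^2}{\eta^2},\qquad B_t^2=\sum_{s\le t}\delta_t\beta_2^{t-s}\big(\|G_s\|^2+\|\xi_s\|^2+\sigma^2\big).$$

Minkowski's inequality and $\lambda\le\sigma$ give $\sqrt{\nu_{t,i}}+\lambda\le2B_t$. Therefore

$$\|u_t\|^2\le\frac\eta\lambda P_t,\qquad \frac{\|m_t\|^2}{B_t}\le\frac{2P_t}{\eta}.\tag{2}$$

Since $D_t\le\eta/\lambda$, all iterates have finite second moments.

**Lemma 1 (Energy).** Let $\beta_1\le\beta_2$ and $L\eta\le\lambda/16$. Then $\mathbb Ef(w_t)\le\Delta+I$ for $t\le T$, and $\sum_{t\le T}\mathbb EP_t\le32(\Delta+I)$. Here $I$ may be either of

$$I_1=\frac{\eta\sigma^2}{2\lambda}\sum_{t\le T}\alpha_t,\qquad I_2=\sum_{t\le T}\Big(\eta\sigma\alpha_t\sqrt{\mathbb EZ_t}+\frac{4\eta\sigma^2}{\lambda}\delta_t\,\mathbb EZ_t\Big).$$

*Proof.* Put $n_t=1/\alpha_t$ and define the predictable quantities

$$m'_t=(1-\alpha_t)m_{t-1},\qquad D'_t=\frac{\eta}{\sqrt{(1-\delta_t)\nu_{t-1}}+\lambda},\qquad P'_t=\langle m'_t,D'_tm'_t\rangle .$$

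Then $D_t\le D'_t\le\eta/\lambda$. For $t\ge2$ we also have $\sqrt{1-\alpha_t}\,D'_t\le D_{t-1}$, because $\delta_t\le\alpha_t$. Using $n_t-1=\beta_1n_{t-1}$ and $1-\alpha_t\ge\beta_1/2$, we get

$$n_t(1-\alpha_t)^{3/2}\le\beta_1n_{t-1}-\frac{1-\alpha_t}2\le n_{t-1}-\frac14 .$$

Hence

$$n_tP'_t\le(n_{t-1}-\tfrac14)P_{t-1},\qquad \|D'_tm'_t\|\le\|u_{t-1}\|.\tag{3}$$

These also hold at $t=1$, with $P_0=0$, $u_0=0$ and $n_0=0$.

*First estimate.* Since $G_t=n_t(m_t-m'_t-\alpha_t\xi_t)$, Young's inequality and $D_t\le D'_t$ give

$$-\langle G_t,u_t\rangle\le-\frac{n_t}2P_t+\frac{n_t}2\big\langle m'_t+\alpha_t\xi_t,\;D'_t(m'_t+\alpha_t\xi_t)\big\rangle .$$

The last term has conditional expectation at most $\frac{n_t}2P'_t+\frac{\alpha_t\eta\sigma^2}{2\lambda}$.

*Second estimate.* In the same way, $-\langle g_t,u_t\rangle\le-\frac{n_t}2P_t+\frac{n_t}2P'_t$. It remains to bound

$$\mathbb E_t\langle\xi_t,u_t\rangle=\mathbb E_t\langle\xi_t,u_t-D'_tm'_t\rangle .$$

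Coordinate-wise, we have

$$u_t-D'_tm'_t=\alpha_tD_tg_t-(D'_t-D_t)m'_t,\qquad 0\le D'_t-D_t\le D'_tD_t\sqrt{\delta_t}\,|g_t|/\eta .$$

By (3), $\|u_t-D'_tm'_t\|\le(\alpha_t\eta+\sqrt{\delta_t}\|u_{t-1}\|)\sqrt{Z_t}$. Cauchy–Schwarz, (2) and Young's inequality now give

$$\mathbb E_t\langle\xi_t,u_t\rangle\le\eta\sigma\alpha_t\sqrt{\mathbb E_tZ_t}+\frac{P_{t-1}}{16}+\frac{4\eta\sigma^2}\lambda\delta_t\,\mathbb E_tZ_t .$$

*Summation.* Smoothness and (2) give $f(w_{t+1})\le f(w_t)-\langle G_t,u_t\rangle+P_t/32$. Let

$$H_t=f(w_{t+1})+\Big(\frac{n_t}2-\frac1{16}\Big)P_t\ \ge\ f(w_{t+1}).$$

By (3), either estimate shows that $\mathbb E[H_t-H_{t-1}+P_t/32]$ is at most the $t$-th summand of the corresponding $I$. Sum over $t$ and use $H_0\le\Delta$. ∎

The next lemma is the usual momentum tracking bound, as in [14].

**Lemma 2 (Tracking).**

$$\sum_{t\le T}\mathbb E\|m_t-G_t\|^2\le2\sigma^2\sum_{t\le T}\alpha_t+\frac{2L^2\eta}{\alpha^2\lambda}\sum_{t\le T}\mathbb EP_t .$$

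*Proof.* Write

$$m_t-G_t=\sum_{s\le t}\alpha_t\beta_1^{t-s}\xi_s+\sum_{s\le t}\alpha_t\beta_1^{t-s}(G_s-G_t).$$

The first sum has second moment at most $\alpha_t\sigma^2$. The second has norm at most $L\sum_{j<t}\beta_1^{t-j}\|u_j\|$, because $\sum_{s\le j}\alpha_t\beta_1^{t-s}\le\beta_1^{t-j}$. Apply Young's convolution inequality and (2). ∎

**Lemma 3.** Let $\eta\le1$ and $\beta_1\le\beta_2=1-T^{-3/4}$. If $T$ is large enough in terms of $(d,\Delta,L,\sigma,\lambda)$, then

$$\sum_{t\le T}\delta_t\,\mathbb EZ_t\le2dT^{1/4},\qquad \sum_{t\le T}\mathbb EZ_t\le2dT .$$

*Proof.* Fix a coordinate $i$ and put $a_t=(\nu_{t,i}+\lambda^2)/\delta_t$. For $t\ge2$ we have $a_t=\beta_2a_{t-1}+g_{t,i}^2+\lambda^2$. The coordinate contributes at most $g_{t,i}^2/a_t$ to $\delta_tZ_t$. This is at most $1$ for $t=1$, and at most $\ln(a_t/(\beta_2a_{t-1}))$ afterwards. Its total contribution is therefore at most

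$$1+\ln\big(T(1+\nu_{T,i}/\lambda^2)\big)+T\ln(1/\beta_2).$$

Jensen's inequality gives $m_t^2\le(\alpha_t/\delta_t)\nu_t\le t\nu_t$. Hence $\|G_t\|\le\sqrt{2L\Delta}+L\sqrt d\,T^{3/2}$, and $\mathbb E\nu_{T,i}$ is polynomially bounded in $T$. By Jensen's inequality again, the expected contribution is at most $(1+o(1))T^{1/4}$. The second claim follows from $\delta_t\ge T^{-3/4}$. ∎

The last lemma plays the role of Lemma 3 in [1], but loses no factor of $d$.

**Lemma 4 (Conversion).** Let $\varepsilon\le\sigma$ and $\delta T\ge1+\sqrt{L\Delta}/\sigma$. Suppose that

$$\max_{t\le T}\mathbb Ef(w_t)\lesssim\Delta,\qquad \sum_{t\le T}\mathbb E\frac{\|G_t\|^2}{B_t}\lesssim\frac{T\varepsilon^2}\sigma .$$

Then the error is $O(\varepsilon)$.

*Proof.* For a positive sequence $b_t$, let $R_0=0$, $R_t^2=(1-\delta_t)R_{t-1}^2+\delta_tb_t$ and $k_t=1/\delta_t$. Then

$$b_t/R_t=k_tR_t-(k_t-1)R_{t-1}^2/R_t .$$

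Using $(k_t-1)R_{t-1}^2\le k_tR_t^2$ and $R_{t-1}^2/R_t\ge2R_{t-1}-R_t$, we obtain

$$k_tR_t-(k_t-\tfrac12)R_{t-1}\le b_t/R_t\le R_t+2(k_t-1)(R_t-R_{t-1}).$$

Since $k_{t+1}-k_t=\beta_2^t$, summation gives

$$\sum_{t\le T}(\tfrac12-\beta_2^t)R_t\le\sum_{t\le T}\frac{b_t}{R_t}\le\sum_{t\le T}R_t+\frac{2R_T}\delta .\tag{4}$$

First take $b_t=\|\xi_t\|^2+\sigma^2$. Then $R_t\le B_t$ and $\mathbb ER_t\le\sqrt2\sigma$. The right inequality in (4) gives

$$\sum_{t\le T}\mathbb E\frac{\|\xi_t\|^2+\sigma^2}{B_t}\lesssim T\sigma .$$

Next take $b_t=\|G_t\|^2+\|\xi_t\|^2+\sigma^2$, so that $R_t=B_t$. Since $\|G_t\|^2\le2Lf(w_t)$, we have $\mathbb EB_t\lesssim\sigma+\sqrt{L\Delta}$. The left inequality in (4) gives

$$\sum_{t\le T}\mathbb EB_t\lesssim\frac{\sigma+\sqrt{L\Delta}}\delta+\frac{T\varepsilon^2}\sigma+T\sigma\lesssim T\sigma .$$

Finally, $(\sum_t\mathbb E\|G_t\|)^2\le\sum_t\mathbb E[\|G_t\|^2/B_t]\cdot\sum_t\mathbb EB_t\lesssim T^2\varepsilon^2$. ∎

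## B Proofs of Theorem 1 and Proposition 1

### B.1 Proof of Theorem 1

The parameters satisfy

$$\eta T\asymp\frac{\sigma\Delta}{\varepsilon^2},\qquad \alpha T\asymp\sqrt\kappa N,\qquad \alpha\eta\rho\sigma T\asymp\Delta,\qquad \frac{L^2\eta^2}{\alpha^2\lambda}=\sigma .$$

In each case we check that $\sum_t\alpha_t\lesssim\alpha T$, that Lemma 1 applies with $I\lesssim\Delta$, and that $\delta T\ge1+\sqrt{L\Delta}/\sigma$.

*Case 1.* We have $L\eta/\lambda=\varepsilon^2/(\sqrt\kappa\sigma^2)\le1/16$. The hypothesis gives $N\ge\ln(\sigma^2/\varepsilon^2)\ge\ln16$. Hence $1+\ln T\lesssim\sqrt\kappa N$, so $\sum_t\alpha_t\lesssim\alpha T$ and $I_1\lesssim\Delta$. Also,

$$\delta T\ge N\ge1+\sqrt N/4\ge1+\sqrt{L\Delta}/\sigma .$$

*Case 2.* Let $\varepsilon\to0$ with the other parameters fixed. Then $\alpha$ and $\eta$ are of order $\varepsilon^2$, $\delta$ is of order $\varepsilon^3$, and $T$ is of order $\varepsilon^{-4}$. So $\sum_t\alpha_t\le2\alpha T$ and all the conditions on the hyperparameters hold eventually. Use $\alpha_t\le\alpha+1/t$, $1/t\le\delta_t$, Cauchy–Schwarz and Lemma 3 to get

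$$I_2\le\alpha\eta\sigma T\sqrt{2d}+\eta\sigma\sqrt{2dT^{1/4}(1+\ln T)}+\frac{8\eta\sigma^2dT^{1/4}}\lambda .$$

The first term is $O(\Delta)$ and the other two tend to zero.

*Conclusion.* In both cases, Lemma 1 gives $\mathbb Ef(w_t)\lesssim\Delta$ and $\sum_t\mathbb EP_t\lesssim\Delta$. By Lemma 2,

$$\sum_t\mathbb E\|m_t-G_t\|^2\lesssim\alpha\sigma^2T+\frac{\sigma\Delta}\eta\lesssim T\varepsilon^2 .$$

By (2) and $B_t\ge\sigma$,

$$\frac{\|G_t\|^2}{B_t}\le\frac{4P_t}\eta+\frac{2\|m_t-G_t\|^2}\sigma .$$

The expected sum of the right side is $O(T\varepsilon^2/\sigma)$, so Lemma 4 finishes the proof. ∎

### B.2 Proof of Proposition 1

Let $\tilde D_t$ be $D_t$ with $g_t$ replaced by $G_t$, and put $Q_t=\langle G_t,\tilde D_tG_t\rangle$. As in (2),

$$\|\tilde D_tG_t\|^2\le\frac\eta\lambda Q_t,\qquad \frac{\|G_t\|^2}{B_t}\le\frac{2Q_t}\eta .$$

Coordinate-wise, $|D_t-\tilde D_t|\le D_t\tilde D_t\sqrt{\delta_t}|\xi_t|/\eta$. Therefore

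$$-\mathbb E_t\langle G_t,D_tg_t\rangle\le-Q_t+\sigma\|\tilde D_tG_t\|\sqrt{\delta_t\mathbb E_tZ_t}\le-\frac{Q_t}2+\frac{\eta\sigma^2}{2\lambda}\delta_t\,\mathbb E_tZ_t .$$

Note that $\eta T^{1/4}\to0$ as $\varepsilon\to0$. For small $\varepsilon$ and all $t\le T$, the descent lemma and Lemma 3 give

$$\mathbb Ef(w_{t+1})+\frac12\sum_{s\le t}\mathbb EQ_s\le2\Delta+\frac{L\eta^2}2\sum_{s\le T}\mathbb EZ_s .\tag{5}$$

Since $\sum_s\mathbb EZ_s\le2dT$, the sum $\sum_s\mathbb EQ_s$ stays bounded as $\varepsilon\to0$, uniformly over instances.

For $a\ge0$, the map $g\mapsto g/(\sqrt{a+\delta_tg^2}+\lambda)$ is $1/\lambda$-Lipschitz. Hence

$$Z_t\le\frac{2Q_t}{\eta\lambda}+\frac{2\|\xi_t\|^2}{\lambda^2}.$$

As $\eta T\to\infty$, this gives $\sum_t\mathbb EZ_t\le3\kappa^2T$ for small $\varepsilon$. Thus $\sum_t\mathbb EZ_t\le3r^2T$, and the right side of (5) is $O(\Delta)$. Since $\Delta/\eta\le T\varepsilon^2/\sigma$, Lemma 4 applies. ∎

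## C Proof of Theorem 2

Throughout, (1) holds with a sufficiently small $c$, which is chosen after all other constants. We use three classical results.

- **Erdős–Littlewood–Offord [20].** Consider a sum of $n\ge1$ independent fair signs with coefficients at least $b>0$. It lies in any given half-open interval of length $2b$ with probability at most $\binom n{\lfloor n/2\rfloor}2^{-n}\le\min\{1/2,n^{-1/2}\}$.
- **Hájek–Rényi–Chow [21].** Let $M_t$ be a square-integrable martingale with $M_0=0$, and let $b_t>0$ be nondecreasing. Then $\mathbb P(\exists t:|M_t|\ge b_t)\le\sum_t\mathbb E(M_t-M_{t-1})^2/b_t^2$.
- **Whitney–Glaeser [22].** Let $F$ and $\gamma$ be a scalar and a vector function on a closed subset of $\mathbb R^2$. Suppose that, for all $a,b$ in this set,
$$\|\gamma(a)-\gamma(b)\|\le M\|a-b\|,\qquad |F(a)-F(b)-\langle\gamma(b),a-b\rangle|\le M\|a-b\|^2 .$$
Then $F$ extends to $\mathbb R^2$ with a $C_WM$-Lipschitz gradient that extends $\gamma$. The constant $C_W$ is absolute.

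### C.1 Directions with a constant learning rate

A *channel* is a block of $2k$ coordinates. On this block let $e=(1,\dots,1)/\sqrt{2k}$, and let $e'$ be $e$ with its second half negated. The objective depends on the block only through $y=\langle e,w\rangle$.

The oracle draws $\zeta\in\{-1,0,1\}$ with $\frac\sigma2\mathbb E\zeta=\partial_yf$. If $\zeta\ne0$, it returns $\frac\sigma2\zeta e$ on the block. Otherwise it returns $\pm\frac\sigma2e'$ with a fair sign. This oracle is unbiased and has second moment $\sigma^2/4$, so an instance may contain four channels. Different channels use independent seeds, and unused coordinates receive zero.

Every entry returned on the block has absolute value $\sigma/(2\sqrt{2k})$. So $\nu_t$ is constant for every $\beta_2$, and

$$y_{t+1}=y_t-D\sum_{s\le t}\alpha_t\beta_1^{t-s}\,\frac\sigma2\zeta_s,\qquad D=\frac{\eta}{\sigma/(2\sqrt{2k})+\lambda}.\tag{6}$$

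A *slow* channel has $k=1$, variable $x$ and rate $D_x$. A *fast* channel has $k=\lfloor d/8\rfloor$, variable $y$ and rate $D$. These rates satisfy

$$D_x\le\frac{3\eta}\sigma,\qquad \frac{\eta r}{3\sigma}\le D\le\frac{\eta r}\sigma .$$

Finally, define $\phi$ by $\phi(0)=0$ and $\phi'(v)=\min\{1,2v_+/\Delta\}$. Then $\phi\ge0$, $\phi(\Delta)\le\Delta$, and $\phi'=1$ on $[\Delta/2,\infty)$.

### C.2 Small and large learning rates

**Lemma 5.** There is one instance on which the error exceeds $\varepsilon$ whenever $\eta T\le\sigma\Delta/(192\varepsilon^2)$.

*Proof.* Use a slow channel with $f=\phi(\Delta+4\varepsilon x)$, $x_1=0$ and $\zeta\in\{0,1\}$. This is an instance by (1). By (6), $x_t$ is nonincreasing and $\mathbb E|x_T|\le4\varepsilon D_xT$. Markov's inequality shows that $4\varepsilon|x_T|\le\Delta/2$ with probability at least $1/2$. On this event all $T$ gradients have norm $4\varepsilon$. ∎

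**Lemma 6.** There are an absolute constant $C_1$ and one instance on which the error exceeds $\varepsilon$ whenever

$$\eta T>\frac{\sigma\Delta}{192\varepsilon^2},\qquad \eta\ge\frac{C_1\varepsilon^2}{L\sigma},\qquad \alpha\ge\frac{\varepsilon^2}{r\sigma^2}.$$

*Proof.* Use a fast channel with $\zeta=\pm1$. Let $f(0)=0$, and let $f'(y)$ be $Ly$ clipped to $[-8\varepsilon,8\varepsilon]$. Start at $y_1=8\varepsilon/L$.

Fix an integer $t\in[T/4,T-1]$. By (6), $y_{t+1}=y_1-\frac{D\sigma}2\sum_{s\le t}W_s\zeta_s$, where

$$W_s=\sum_{j=s}^t\alpha_j\beta_1^{j-s}\ge\frac{\alpha_t}{\alpha_{t-s+1}}.$$

Let $n=\min\{t,n_0\}$ with $n_0=\lfloor\sigma^2/(8192\varepsilon^2)\rfloor$. Condition on all signs except the last $n$. Each remaining sign has conditional mean at most $16\varepsilon/\sigma$ in absolute value. So their joint law has relative entropy at most $n(16\varepsilon/\sigma)^2\le1/32$ with respect to independent fair signs. By Pinsker's inequality, the total variation distance is at most $1/8$.

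At least $n/2$ of these signs have

$$W_s\ge W:=\frac{\max\{\alpha,1/t\}}{\alpha+2/n}.$$

There are two cases.

- If $n=n_0$, then $W\gtrsim1/r$, so $D\sigma W\sqrt n\gtrsim\eta\sigma/\varepsilon\ge C_1\varepsilon/L$.
- If $n=t$, then $W\ge1/3$, so $D\sigma W\sqrt n\gtrsim\eta\sqrt T\gtrsim\sqrt{C_1\Delta/L}\ge\sqrt{C_1}\,\varepsilon/L$.

For large $C_1$, the Erdős–Littlewood–Offord bound therefore gives

$$\mathbb P\Big(|y_{t+1}|<\frac{8\varepsilon}L\Big)\le\frac18+\frac12+O\Big(\frac{\varepsilon}{LD\sigma W\sqrt n}\Big)\le\frac34 .$$

Counting $w_1$, at least $3T/4$ iterates have expected gradient norm at least $2\varepsilon$. ∎

### C.3 The ratchet

**Lemma 7.** There is an absolute constant $\mu>0$ with the following property. Put $\Gamma=36\varepsilon/\sqrt r$. For each $\ell\ge8\Gamma/L$ there is one instance on which the error exceeds $\varepsilon$ for every $T$, whenever

$$\Gamma\ell\le\mu D\sigma^2,\qquad D\sigma\le\mu\sqrt\alpha\,\ell,\qquad D\sigma^2\le\mu\Delta .\tag{7}$$

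*Proof.* The implicit constants below do not depend on $\mu$. The first two conditions in (7) give $\Gamma\le\mu^2\sqrt\alpha\,\sigma$.

**Step 1: the instance.** Use one slow and one fast channel, with $x_1=y_1=0$. Let

$$h(y)=\Gamma\big(y-4\ell\sin(y/\ell)\big),\qquad U=\Delta+4\varepsilon x+h(y),\qquad f=\phi(U).$$

The gradient of $f$ is Lipschitz with constant at most $2(16\varepsilon^2+25\Gamma^2)/\Delta+4\Gamma/\ell\le L$.

On the slow channel take $\zeta\in\{0,1\}$. On the fast channel, prescribe in addition to the mean that

$$\mathbb E\zeta^2=\frac1{4+3\cos(y/\ell)}\in[1/7,1].$$

This is possible because $|\mathbb E\zeta|\le10\Gamma/\sigma\le1/7$.

We analyze the process in which $f$ is replaced by $U$. It agrees with the true process until $U$ first falls below $\Delta/2$. It suffices to show that, with probability at least $1/2$, this never happens. On that event $\partial_xf=4\varepsilon$ at every iterate.

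**Step 2: removing the momentum.** In this step and the next, $g_t=\frac\sigma2\zeta_t$ and $m_t$ are the scalars of the fast channel. We have $|g_t|\le\sigma/2$ and $|\mathbb E_tg_t|\le5\Gamma\le\sqrt\alpha\,\sigma$. Hence $\mathbb Em_t^2\le4\alpha_t\sigma^2$.

Let $\bar m_t=(1-\beta_1^t)m_t$, so that $\bar m_t=\beta_1\bar m_{t-1}+\alpha g_t$ and $\bar m_0=0$. Define the usual shifted iterate $Y_t$, and a normalized squared momentum $J_t$, by

$$Y_t=y_t-\frac{\beta_1D}\alpha\bar m_{t-1},\qquad J_t=\frac{\bar m_t^2}{\alpha\sigma^2}.$$

Then $Y_{t+1}=Y_t-Dg_t-e_t$, where $e_t=D\beta_1^tm_t$ comes from the bias correction. We have

$$\sum_{t\ge1}\mathbb E|e_t|\lesssim\frac{D\sigma}{\sqrt\alpha}\le\ell,\qquad |Y_t-y_t|\le\frac{D\sigma}{\sqrt\alpha}\sqrt{J_{t-1}}\le\mu\ell\sqrt{J_{t-1}}.\tag{8}$$

Expand the square of $\bar m_t=(\beta_1\bar m_{t-1}+\alpha\mathbb E_tg_t)+\alpha(g_t-\mathbb E_tg_t)$. Convexity and $\mathbb E\bar m_{t-1}^2\le4\alpha\sigma^2$ give

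$$\mathbb E_tJ_t\le(1-\alpha)J_{t-1}+2\alpha,\qquad \mathbb E(J_t-\mathbb E_tJ_t)^2\lesssim\alpha .\tag{9}$$

**Step 3: the fast channel climbs.** Let $\chi(v)=23\cos v+3\cos2v$, so that

$$\chi''(v)=(3-8\cos v)(4+3\cos v).$$

Define

$$\psi(Y)=Y+\frac{4\Gamma\ell^2}{D\sigma^2}\chi(Y/\ell).$$

By (7), $|\psi(Y)-Y|\lesssim\mu\ell$ and $\psi'=1+O(\mu)$. We take $\mu$ small enough that $|\psi'|\le2$.

Write $v_t=y_t/\ell$. A second-order Taylor expansion gives

$$\mathbb E_t\psi(Y_t-Dg_t)-\psi(Y_t)=D\Gamma\Big[-(1-4\cos v_t)\psi'(Y_t)+\frac{\chi''(Y_t/\ell)}{2(4+3\cos v_t)}+O\Big(\frac{D\sigma}\ell\Big)\Big].$$

If we replace $\psi'(Y_t)$ by $1$ and $Y_t/\ell$ by $v_t$, the first two terms in the bracket sum to exactly $1/2$. So, by (7) and (8), the bracket is at least $\frac12-O(\mu)(1+J_{t-1})$. Put

$$X_t=\psi(Y_t-Dg_t)-\psi(Y_t)-\frac{D\Gamma}{16\alpha}(J_t-J_{t-1}).$$

For small $\mu$, (9) yields

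$$\mathbb E_tX_t\ge\frac{D\Gamma}4,\qquad \mathbb E(X_t-\mathbb E_tX_t)^2\lesssim D^2\sigma^2 .$$

Summing the definition of $X_t$ gives

$$\psi(Y_{t+1})-\frac{D\Gamma}{16\alpha}J_t\ge\psi(0)+\sum_{s\le t}X_s-2\sum_{s\ge1}|e_s| .$$

By (8) and Young's inequality,

$$y_{t+1}\ge Y_{t+1}-\frac{D\Gamma}{16\alpha}J_t-\frac{4D\sigma^2}\Gamma .$$

Since $h(y)\ge\Gamma y-4\Gamma\ell$ and $\Gamma\ell\le D\sigma^2$, we conclude that

$$h(y_{t+1})\ge\Gamma\sum_{s\le t}X_s-2\Gamma\sum_{s\ge1}|e_s|-O(D\sigma^2).\tag{10}$$

**Step 4: the slow channel loses less.** The scalars $g^x_s$ of the slow channel lie in $[0,\sigma/2]$ and have conditional mean $4\varepsilon$. Split $m^x_s=\bar m^x_s+\beta_1^sm^x_s$ as before. Since $\sum_{s\le t}\bar m_s^x\le\sum_{s\le t}g_s^x$, we get

$$4\varepsilon x_{t+1}\ge-4\varepsilon D_x\sum_{s\le t}g^x_s-4\varepsilon D_x\sum_{s\ge1}\beta_1^sm^x_s .\tag{11}$$

Recall that $D_x\le9D/r$. So each term $4\varepsilon D_xg_s^x$ has mean at most $D\Gamma^2/8$ and variance $O(D^2\Gamma^2\sigma^2)$. The infinite sum in (11), with its prefactor, has expectation at most $D\Gamma^2/\alpha\le D\sigma^2$.

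**Step 5: conclusion.** Adding (10) and (11) gives, for all $t$,

$$U(w_{t+1})\ge\Delta+\frac{D\Gamma^2t}8+M_t-\mathcal E .$$

Here $\mathcal E\ge0$ does not depend on $t$, and $\mathbb E\mathcal E\lesssim D\sigma^2$. The process $M_t$ is a martingale with $M_0=0$ whose increments have second moment $O(D^2\Gamma^2\sigma^2)$. The Markov and Hájek–Rényi–Chow inequalities give

$$\mathbb P\Big(\mathcal E\ge\frac\Delta4\Big)+\mathbb P\Big(\exists t:\ |M_t|\ge\frac\Delta4+\frac{D\Gamma^2t}8\Big)\lesssim\frac{D\sigma^2}\Delta\le\mu .$$

For small $\mu$, the left side is at most $1/2$. ∎

### C.4 Proof of parts (b) and (c)

Choose an absolute constant $C_2$ such that

$$\eta\ge\frac{C_2\varepsilon^2}{L\sigma r^2}\quad\Longrightarrow\quad\mu D\sigma^2\ge\frac{8\Gamma^2}L .$$

Let $T<c\,r^2T_{\rm SGD}$ and $\alpha\ge C\varepsilon^2/(r\sigma^2)$, with $C\ge1$. If neither Lemma 5 nor Lemma 6 applies, then for small $c$,

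$$\frac{C_2\varepsilon^2}{L\sigma r^2}\le\eta\le\frac{C_1\varepsilon^2}{L\sigma}.$$

In this range $D\sigma^2\le C_1r\varepsilon^2/L\le\mu\Delta$ by (1). This is the third condition in (7).

*Part (b).* Take $\ell=\mu D\sigma^2/\Gamma$, which is at least $8\Gamma/L$. The first condition in (7) holds with equality. The second reads $\Gamma\le\mu^2\sqrt\alpha\,\sigma$, and it holds when $C$ is large. So Lemma 7 applies.

*Part (c).* Take $\ell=8\Gamma/L$, which does not depend on $\theta$. The first condition in (7) follows from the choice of $C_2$. Since $D\sigma\le C_1r\varepsilon^2/(L\sigma)$, the second follows from $\alpha\ge Cr^3\varepsilon^2/\sigma^2$ when $C$ is large.

Thus three fixed instances cover all the hyperparameters and horizons in (c). Build each with $\Delta/3$ in place of $\Delta$, and add them on disjoint coordinates. The sum uses four channels and $4+4\lfloor d/8\rfloor\le d$ coordinates, so it is an instance. Adam acts on the three summands separately. Its error on the sum is therefore at least its error on each summand. ∎

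### C.5 Proof of part (a)

Assume $\mathcal R(\theta,T)\le\varepsilon$. Put

$$\eta_*=\frac{\sqrt{\sigma\lambda}}L,\qquad a=\alpha+\frac4T .$$

Since $N$ is large by (1), it suffices to prove $aT\gtrsim\sqrt\kappa N$.

**Step 1: restricting the learning rate.** We first show $\eta\le20\eta_*$, using an example in the style of [23]. With the constant noiseless gradient $-2\varepsilon$ in one coordinate, Adam moves by $V_0=2\eta\varepsilon/(2\varepsilon+\lambda)$ per step.

If $\eta>20\eta_*$, some positive multiple $\omega$ of $2\pi/V_0$ satisfies $L/2\le2\varepsilon\omega\le L$. Take $f(w)=\frac{2\varepsilon}\omega(1-\sin\omega w)$ and $w_1=0$. Then $f$ is $L$-smooth, $f(w_1)\le8\varepsilon^2/L\le\Delta$, and every iterate has gradient $-2\varepsilon$. This is a contradiction.

If $\eta\le1600a\eta_*$, Lemma 5 already gives $aT\gtrsim\sqrt\kappa N$. So assume $1600a\eta_*<\eta\le20\eta_*$, and set $p=\lceil\sqrt{\eta_*/(a\eta)}\rceil$. Then

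$$\eta_*\le a\eta p^2\le4\eta_*,\qquad ap\le\frac1{20},\qquad ap^2\ge\frac1{20},\qquad T>320 .\tag{12}$$

We now prescribe a trajectory and then interpolate an objective, as in [10].

**Step 2: the trajectory.** Use three coordinates $w^1,w^2,w^3$. The objective will depend only on $x=(w^1+w^2)/\sqrt2$ and $z=w^3$. The oracle returns the exact gradient, except that it adds $\pm\sigma(1,-1,0)/\sqrt2$ with a fair sign wherever $\partial_xf=0$.

Let $\Lambda$ be the $5$-periodic piecewise linear function with values $0,0,1,0,-1,0$ at $0,1,\dots,5$. Put $t_0=\lceil T/4\rceil$ and $A=6\varepsilon$. Define

$$q_t=0\quad(t\le t_0),\qquad q_t=A\,\Lambda\big((t-t_0)/p\big)\quad(t>t_0).$$

Let $M=L/\max\{17,C_W\}$ and $V=A/(Mp)$. By (12), $V/\eta\lesssim\varepsilon/\sqrt{\sigma\lambda}$, so $V\le\eta/2$ by (1). Put $s=\lambda V/(\eta-V)$, and note that $s\le2\lambda V/\eta\lesssim\varepsilon$.

We prescribe the gradient $\gamma_t=(q_t,-s)$ in the variables $(x,z)$ at step $t$. The full periods of $q$ cover at least $T/2$ of the first $T$ steps, so

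$$\frac1T\sum_{t\le T}\|\gamma_t\|\ge\frac A5>\varepsilon .\tag{13}$$

Under this prescription, the first two coordinates of $g_t$ have the same square. It equals $\sigma^2/2$ if $q_t=0$, and $q_t^2/2$ otherwise. Hence these coordinates share deterministic scalars $\nu_t$ and $D_t$, and the noise cancels in $x$. Starting from the origin, the points $\omega_t=(x_t,z_t)$ are therefore deterministic, with

$$x_{t+1}=x_t-D_tm_t,\qquad m_t=\sum_{j\le t}\alpha_t\beta_1^{t-j}q_j,\qquad z_{t+1}=z_t+V .$$

**Step 3: basic estimates.** Admissibility gives $\delta\le2\alpha$. So $\alpha_t\le a$ and $\delta_t\le2a$ for $t\ge t_0$. Also $\beta_2^{4p}\ge1/2$.

Match each time with $q_j\neq0$ to the time congruent to it modulo $p$ in the first fifth of its period. The matched time is earlier and has $q=0$. This matching is at most four-to-one and loses at most a factor $2$ in weight. So the times with $q=0$ carry at least $1/9$ of the weight in $\nu_t$, and

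$$\sigma^2/18\le\nu_t\le\sigma^2/2 .$$

The sum of $q$ over any interval is at most $pA$ in absolute value. Summation by parts then gives $|m_t|\le apA$. For $t\ge t_0$ we also have

$$D_t\le\frac{\sqrt{18}\,\eta}\sigma,\qquad |D_{t+1}-D_t|\lesssim\frac{a\eta}\sigma,\qquad |\alpha_{t+1}-\alpha_t|\le a^2 .\tag{14}$$

By (12) and the choice of $M$, it follows that $|x_{t+1}-x_t|\le V$ for all $t$.

**Step 4: the total descent is small.** Define

$$F_t=\sum_{j<t}\langle\gamma_j,\omega_{j+1}-\omega_j\rangle=-(t-1)sV-\sum_{j<t}q_jD_jm_j .$$

By (12), the first term changes per step by

$$sV\le\frac{2\lambda V^2}\eta\lesssim\frac{a\varepsilon^2}{L\sqrt\kappa}.$$

For the second term, consider a period $(t',t'+5p]$ and put $S_t=\sum_{t'<j\le t}q_j$. From $m_t-m_{t-1}=\alpha_t(q_t-m_{t-1})$ and (14), we have throughout this period

$$D_tm_t=D_{t'}(m_{t'}+\alpha_{t'}S_t)+O\Big(\frac\eta\sigma a^2p^2A\Big).$$

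Over the period, $\sum q_t=0$ and $\sum q_tS_t=\frac12\sum q_t^2$. Therefore, by (12),

$$\Big|\sum_{t'<t\le t'+5p}q_tD_tm_t\Big|\lesssim\frac\eta\sigma\,pA^2(a+a^2p^2)\lesssim p\,\frac{a\varepsilon^2}{L\sqrt\kappa}.$$

An incomplete period contributes $O(\eta ap^2A^2/\sigma)=O(\varepsilon^2/(L\sqrt\kappa))$. Since $aT\ge4$, we obtain

$$\max_{t\le T}|F_t|\lesssim\frac{aT\varepsilon^2}{L\sqrt\kappa}.\tag{15}$$

**Step 5: interpolation.** For $t,j\le T$ we have $\|\omega_t-\omega_j\|\ge V|t-j|$ and $\|\gamma_t-\gamma_j\|\le MV|t-j|$. Since each step in $x$ is at most $V$, also

$$|F_t-F_j-\langle\gamma_j,\omega_t-\omega_j\rangle|\le MV^2(t-j)^2 .$$

So the data $(\omega_t,F_t,\gamma_t)_{t\le T}$ satisfy the Whitney–Glaeser conditions with constant $M$.

To keep the extension bounded, put

$$F_*=\max_{t\le T}\max\{|F_t|,\ \|\gamma_t\|^2/M\},\qquad R=2\sqrt{F_*/M}.$$

Assign value $0$ and gradient $0$ to every point at distance at least $R$ from all the $\omega_t$. The conditions still hold. Indeed, for $b\ge R$ we have $\|\gamma_t\|\le Mb$ and $|F_t|+\|\gamma_t\|b\le Mb^2$.

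The resulting extension $F$ is $L$-smooth. Every point where $F\neq0$ is within distance $R$ of some $\omega_t$, so $|F|\le(3+2C_W)F_*$ everywhere. Let $f=F+(3+2C_W)F_*\ge0$.

By induction, Adam on $f$ follows the prescribed trajectory. By (13), its error exceeds $\varepsilon$. Since $\mathcal R(\theta,T)\le\varepsilon$, the one remaining requirement on an instance must fail, namely $f(w_1)\le\Delta$. Together with (15), this gives

$$\Delta<f(w_1)\lesssim F_*\lesssim\frac{aT\varepsilon^2}{L\sqrt\kappa}+\frac{\varepsilon^2}L .$$

By (1), the last term can be absorbed into the left side. Hence $aT\gtrsim\sqrt\kappa N$. ∎
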